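# Convergence of an SQP Algorithm with Incomplete Subproblem Solutions on Degenerate Analytic Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Murray and Prieto proved that a sequential quadratic programming (SQP) algorithm with an augmented Lagrangian merit function converges to a KKT point even if the active-set solution of each subproblem is cut short at its first stationary point. They assumed independent active gradients, strict complementarity and a nonsingular reduced Hessian. For analytic or $C^2$ semialgebraic problems we remove all three assumptions, by stopping the active-set method with a test on its multipliers. The iterates then have finite length and converge to a KKT point. The multiplier estimates need only be bounded, and no bound is assumed on the penalty parameter or the steplengths.

We retain the following: an objective bounded below near the feasible region, a weakened form of the absence of KKT points at infinity (which includes a constraint qualification), suitable feasible points for the subproblems, and bounded, uniformly positive definite Hessian approximations. We also make two provisos on the penalty parameter.

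If the active gradients are independent, the test is unnecessary and it suffices to stop at the second stationary point. With $n$ variables and $m$ constraints, this costs at most $\min(m,n)+3$ linear systems once a feasible point of the subproblem is known. The original rule does not suffice: it can converge to a non-KKT point of a strictly convex quadratic program with independent constraints.

## 1. Introduction

We consider the problem

$$\underset{x\in\Re^n}{\text{minimize}}\quad F(x)\qquad\text{s.t.}\quad c(x)\ge 0,\tag{NP}$$

with $F:\Re^n\to\Re$ and $c:\Re^n\to\Re^m$. A feasible point $x^*$ is *stationary* if

$$\nabla F(x^*)=\nabla c(x^*)^T\lambda^*,\qquad \lambda_j^*c_j(x^*)=0,\quad j=1,\dots,m,$$

for some $\lambda^*$. It is a *KKT point* if $\lambda^*$ can be chosen nonnegative.

At an iterate $x_k$, an SQP method obtains its search direction from the subproblem

$$\underset{p\in\Re^n}{\text{minimize}}\quad \psi_k(p)\equiv\nabla F(x_k)^Tp+\tfrac12p^TH_kp\qquad\text{s.t.}\quad c(x_k)+\nabla c(x_k)p\ge0.\tag{QP}$$

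An active-set method may need very many steps to solve QP, but it reaches a stationary point of QP in a linear number of steps. Murray and Prieto [MP93] built a search direction from the first stationary point. Their main result, Theorem 3.1 of [MP93], is that the iterates converge to a single KKT point, with no prior assumption that they are bounded. Their assumptions force the KKT points to be isolated, and require strict complementarity at every stationary point of NP.

We improve that theorem as follows. The remaining hypotheses are those summarized in the abstract and listed in Section 3.

- **The reduced Hessian may be singular.** We use instead a Łojasiewicz inequality, which holds for all analytic and all $C^2$ semialgebraic problems, and also under the assumptions of [MP93]. The KKT points may form a continuum. The conclusion is strengthened to $\sum_k\|x_{k+1}-x_k\|<\infty$.
- **Strict complementarity is not needed** if the inner iteration is stopped at its second stationary point and the active gradients are independent. The work per subproblem keeps a linear bound. Section 5 shows that the original rule fails in this situation.
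- **Independence is not needed either** if the inner iteration is stopped by a test on its multipliers. The Mangasarian–Fromovitz condition, or linearity of the constraints, then suffices as a constraint qualification. In this case we have no linear bound on the inner work.

We prove no rate of convergence.

### Incomplete solutions and convergence of the iterates

Dembo and Tulowitzki [DT85] truncate QP by an accuracy requirement. Gurwitz and Overton [GO89] cap the inner work in advance, but give no global convergence result. Our second-stationary-point rule is of their kind, and what is new is its analysis. Spellucci [Spe98] limits the work differently, by solving equality-constrained subproblems on an estimate of the active set. The inexact methods of Curtis et al. [CJRW14] and Burke et al. [BCWW20] use accuracy tests, and their global results do not assert convergence of the whole sequence.

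The use of the Łojasiewicz inequality [Loj63] to prove convergence of descent methods is developed in [AMA05] and [ABS13]. The closest result for SQP is due to Bolte and Pauwels [BP16]. Their subproblems are solved exactly, their models majorize an exact penalty function, and their penalty parameter is eventually constant. Wang and Petra [WP23] and Mordukhovich et al. [MSZZ25] allow variable matrices and nonsmooth objectives, again with exact penalty functions. Liu et al. [LDWW26] treat a linearized augmented Lagrangian method with a fixed penalty parameter and the classical multiplier update. Some of these papers give rates or handle inconsistent linearizations, and we do not claim to subsume them.

Those arguments rest on one fixed function whose decrease and gradient are both controlled by the step. Here the penalty parameter may tend to infinity, the steplengths may tend to zero, the multiplier estimates may vary arbitrarily in a bounded set, and the search direction need not approximate the minimizer of QP. We know of no earlier proof of convergence to nonisolated KKT points in this setting.

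Two observations take the place of the usual argument. First, a stationary point of QP gives a Łojasiewicz estimate for the Lagrangian of its own working set. Second, a short step reduces an exact penalty function that the algorithm never evaluates, while a long step is accepted only where that function is not much larger than the merit function.

Section 2 states the algorithm and Section 3 proves the convergence theorem. Section 4 discusses the cost of the multiplier test. Section 5 contains the counterexample.

## 2. Description of the algorithm

The merit function is that of Gill et al. [GMSW86]:

$$L_A(x,\lambda,s,\rho)=F(x)-\lambda^T(c(x)-s)+\tfrac12\rho\|c(x)-s\|^2,\qquad s\ge0.$$

We write $F_k,g_k,c_k,A_k$ for $F,\nabla F,c,\nabla c$ at $x_k$, and $a_j^T$ for row $j$ of $A_k$. Norms are Euclidean unless marked, $e=(1,\dots,1)^T$, and $y^-=\max(0,-y)$ componentwise. The constraint violation is

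$$v_k\equiv\|c_k^-\|.$$

The letter $C$ denotes positive constants, independent of $k$, that may change from line to line. The subscript $k$ is omitted when only one iteration is involved.

### The algorithm

Choose $x_0$, $\lambda_0$, $\rho_{-1}>0$, $0<\sigma<\eta<1$, $\beta_v\ge0$, and positive constants $\beta_c\ge\|c_0^-\|_\infty$ and $\beta_\mu\ge\|\lambda_0\|$.

**Algorithm ETSQP.** For $k=0,1,\dots$:

1. Compute a direction $p_k$ as described below, and stop if $p_k=0$. Choose a multiplier estimate $\mu_k$ and set $\xi_k=\mu_k-\lambda_k$.

2. Set $s_k=\max(0,c_k-\lambda_k/\rho_{k-1})$, $r_k=c_k-s_k$ and $q_k=A_kp_k+r_k$.

3. Let $N_k=\psi_k(p_k)+\beta_vv_k+(2\lambda_k-\mu_k)^Tr_k$. If $N_k\le\rho_{k-1}\|r_k\|^2$, set $\rho_k=\rho_{k-1}$. Otherwise set $\rho_k=\max(2\rho_{k-1},N_k/\|r_k\|^2)$.

4. Let $\phi_k(\alpha)=L_A(x_k+\alpha p_k,\lambda_k+\alpha\xi_k,s_k+\alpha q_k,\rho_k)$ and $D_k=-\phi_k'(0)$. If
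$$\phi_k(\alpha)\le\phi_k(0)-\sigma\alpha D_k\tag{2.1}$$
holds at $\alpha=1$, set $\hat\alpha=1$. Otherwise choose $\hat\alpha\in(0,1)$ satisfying (2.1) and $\phi_k'(\hat\alpha)\ge-\eta D_k$. Let $\alpha_k$ be the first of $\hat\alpha,\hat\alpha/2,\dots$ that satisfies (2.1) and
$$c(x_k+\alpha p_k)\ge-\beta_ce.\tag{2.2}$$

5. Set $x_{k+1}=x_k+\alpha_kp_k$ and $\lambda_{k+1}=\lambda_k+\alpha_k\xi_k$, and choose $H_{k+1}$.

Differentiation gives

$$D_k=-g_k^Tp_k-(2\lambda_k-\mu_k)^Tr_k+\rho_k\|r_k\|^2,\tag{2.3}$$

so Step 3 enforces

$$D_k\ge\tfrac12p_k^TH_kp_k+\beta_vv_k.\tag{2.4}$$

Since $s_k\ge0$, we also have $v_k\le\|r_k\|$.

With $\beta_v=0$ this is the outer iteration of [MP93], except that $\rho_{-1}=0$ is allowed there and the first increase is subject to a floor. A run of that algorithm is a run of ours from the first increase onward, or throughout if $\rho$ is positive and never increased. Our first proviso is that $\rho$ does not remain zero, because Step 2 minimizes $L_A$ over the slacks only when $\rho>0$. The second proviso concerns $\beta_v$ and is part of assumption A5 below.

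### The definition of the search direction

The inner iteration starts from a point $p^0$ satisfying, for a fixed $\beta_p>0$,

$$Ap^0+c\ge0,\qquad\|p^0\|\le\beta_pv,\qquad g^Tp^0\le\beta_pv.\tag{2.5}$$

The initial working set $W$ is any set of constraints active at $p^0$ with independent gradients.

**Algorithm AS.** Set $p=p^0$ and repeat:

1. Solve one linear system for $d$ and $\pi$ such that $g+H(p+d)=A^T\pi$, with $a_j^Td=0$ for $j\in W$ and $\pi_j=0$ for $j\notin W$.

2. If $p+d$ is infeasible for QP, move $p$ by the largest feasible step along $d$. Among the constraints now active with $a_j^Td<0$, add the one of least index to $W$. Return to Step 1.

3. Otherwise set $p\leftarrow p+d$, which is a stationary point of QP. Stop if $\pi\ge0$ or if the termination rule says so. If not, delete one index from $W$. The first deletion removes an index with the most negative $\pi_j$. Later deletions remove the least index with $\pi_j<0$.

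The gradients in $W$ remain independent, since an added constraint has $a_j^Td\ne0$. We study three termination rules.

- **T1.** Stop at the second stationary point, or at any later one.

- **T2.** Stop at any stationary point $p$ for which
$$\|\pi^-\|_\infty\le\omega\big(\psi(p^0)-\psi(p)\big).\tag{2.6}$$
Here $\omega$ is a fixed continuous nonnegative function with $\omega(0)=0$, for example $\omega(t)=t^{1/4}$.

- **T0** (Algorithm SD of [MP93]). The working set always consists of all active QP constraints, whose gradients must be independent for the rule to be defined. Stop at the first stationary point $\tilde p$, and return it if $\pi\ge0$. Otherwise take a unit vector $d$ with $a_j^Td\ge0$ for $j\in W$ and $(g+H\tilde p)^Td\le\beta_b\min_j\pi_j$, where $\beta_b>0$ is fixed. Let $\gamma$ be the least of the step to the minimizer of $\psi$ along $d$, the largest feasible step, and a constant $\gamma_M>0$. Return the longer of $\tilde p$ and $\tilde p+\gamma d$, preferring $\tilde p$ in a tie.

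Let $\tilde p_k$ be the last stationary point, with multipliers $\pi_k$ and working set $W_k$. Under T1 and T2, $p_k=\tilde p_k$. Under all three rules,

$$\|\tilde p_k\|\le\|p_k\|,\qquad\psi_k(p_k)\le\psi_k(\tilde p_k).\tag{2.7}$$

Any stationary point $p$ of QP, with its $\pi$ and $W$, satisfies

$$g-A^T\pi=-Hp,\qquad c_j=-a_j^Tp\ \ (j\in W),\qquad\pi^Tc=-g^Tp-p^THp.\tag{2.8}$$

### The multiplier estimates

We impose only one condition.

**MC1.** $\|\mu_k\|\le\beta_\mu$ for all $k$.

By convexity, $\|\lambda_k+\alpha\xi_k\|\le\beta_\mu$ for all $k$ and all $\alpha\in[0,1]$. No sign condition is imposed, and the complementarity condition MC2 of [MP93] is not used.

### Second-order information

**HC.** The matrices $H_k$ are symmetric, with eigenvalues in a fixed interval $[\beta_{svH},\beta_{lvH}]\subset(0,\infty)$.

## 3. Global convergence results

The argument has four parts.

- Lemma 3.1 compares our assumptions with those of [MP93].
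- Lemmas 3.2–3.4 show that the iterates exist and are bounded.
- Lemmas 3.5 and 3.6 show that every limit point is a KKT point.
- Lemmas 3.7–3.9 bound the total contribution of the iterations with a small search direction. Theorem 3.1 deduces finite length.

### Assumptions

Let $\bar x$ be feasible. A *stationary sequence at $\bar x$* is a sequence $(y_i,\zeta_i)$ with

$$y_i\to\bar x,\qquad\nabla F(y_i)-\nabla c(y_i)^T\zeta_i\to0,\qquad\zeta_i^Tc(y_i)\to0,$$

in which the constraints with $(\zeta_i)_j\ne0$ are active at $\bar x$ and have independent gradients at $y_i$.

*Strict complementarity holds at $\bar x$* if there is no stationary sequence at $\bar x$ with $(\zeta_i)_j=0$ for all $i$, for some constraint $j$ active at $\bar x$. This is vacuous if $\bar x$ has no stationary sequence.

For a set $W$ of constraints, define

$$L_W(x,\zeta)=F(x)-\sum_{j\in W}\zeta_jc_j(x),\qquad\zeta\in\Re^W.$$

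We make the following assumptions.

**A1.** $F\ge\beta_F>-\infty$ on $X\equiv\{x:c(x)\ge-\beta_ce\}$.

**A2′.** For each $b$ there is an $\epsilon>0$ such that $\{x:F(x)\le b,\ \|c^-(x)\|\le\epsilon\}$ is bounded.

**A3.** $F$ and $c$ are twice continuously differentiable.

**A4′.** In every stationary sequence with $\zeta_i^-\to0$, the $\zeta_i$ are bounded.

**A5.** A point satisfying (2.5) exists at every iteration. If $\beta_v=0$, then also $v_k\to0$ along every subsequence on which $p_k\to0$.

**A6′.** For T2, nothing is assumed. For T1, at each feasible point either the active gradients are independent or strict complementarity holds. For T0, strict complementarity holds at each feasible point.

**A7′.** Let $x^*$ be a KKT point with multiplier $\lambda^*\ge0$, and let $W$ be a set of constraints active at $x^*$ that contains the support of $\lambda^*$. Then there are $\theta\in[\frac12,1)$ and $C$ such that, near $(x^*,\lambda_W^*)$,

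$$|L_W(x,\zeta)-F(x^*)|^\theta\le C\|\nabla L_W(x,\zeta)\|.$$

The second sentence of A5 holds whenever the $A_k$ are bounded, since $v_k\le\|A_kp_k\|$. It is used without being listed in the proof of Lemma 3.2 of [MP93]. Taking $\beta_v>0$ removes the need for it.

Besides A1, A3 and the first sentence of A5, the assumptions of [MP93] are these.

- **A2.** There is no KKT point at infinity. That is, no sequence $(y_i,\zeta_i)$ has $\|y_i\|+\|\zeta_i\|\to\infty$ while $c^-(y_i)$, $\zeta_i^-$, $\zeta_i^Tc(y_i)$ and $\nabla F(y_i)-\nabla c(y_i)^T\zeta_i$ all tend to zero.
- **A4.** The active gradients are independent at KKT points.
- **A6.** Strict complementarity holds at all stationary points, including those at infinity. It is used there to exclude that a constraint and its multiplier both tend to zero along such a sequence, so it gives A6′ for all three rules.
- **A7.** The reduced Hessian of the Lagrangian is nonsingular at KKT points.

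**Lemma 3.1.** *Assume A3.*

*(a) A1 and A2 imply A2′.*

*(b) A4′ follows from A2. It also holds if the Mangasarian–Fromovitz condition holds at every feasible point, or if the constraints are linear.*

*(c) A7′ follows from A4, A6 and A7. It also holds if $F$ and $c$ are real analytic, or if they are semialgebraic.*

**Proof.** (a) This is a constrained version of the fact that a Palais–Smale condition implies coercivity [CLW90]. If A2′ fails, there are $b$ and points $y_i\in X$ with $F(y_i)\le b$, $\|y_i\|\ge i^2$ and $4^i\|c^-(y_i)\|^2\le1$. Put

$$V_i(\nu)=\min_{x\in X}\big\{F(x)+\nu\|c^-(x)\|^2+\|x-y_i\|^2/i^2\big\}.$$

By A1 the minimum is attained. The function $V_i$ is nondecreasing and lies in $[\beta_F,b+1]$ for $0<\nu\le4^i$. Let $B=b+1-\beta_F$. Some $\nu_i\in\{2^{i+1},\dots,2^{2i}\}$ then has $V_i(\nu_i)-V_i(\nu_i/2)\le B/i$. A minimizer $z_i$ for $\nu_i$ therefore satisfies

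$$\tfrac12\nu_i\|c^-(z_i)\|^2\le B/i,\qquad\|z_i-y_i\|\le i\sqrt B.$$

Thus $\|z_i\|\to\infty$ and $c^-(z_i)\to0$, and $z_i$ is interior to $X$ for large $i$. With $\zeta_i=2\nu_ic^-(z_i)\ge0$ we get

$$\nabla F(z_i)-\nabla c(z_i)^T\zeta_i=-2(z_i-y_i)/i^2\to0,\qquad\zeta_i^Tc(z_i)=-2\nu_i\|c^-(z_i)\|^2\to0.$$

This contradicts A2.

(b) If A4′ fails, a subsequence has $\|\zeta_i\|\to\infty$ and is a KKT point at infinity. Moreover, a limit $\bar\zeta$ of $\zeta_i/\|\zeta_i\|$ is nonzero, nonnegative, supported on active constraints, and satisfies $\nabla c(\bar x)^T\bar\zeta=0$. This violates the Mangasarian–Fromovitz condition. The gradients in the support of $\bar\zeta$ are independent at $y_i$ for some arbitrarily large $i$, which is impossible for linear constraints.

(c) Note that $(x^*,\lambda_W^*)$ is a critical point of $L_W$ with value $F(x^*)$. Under A4, A6 and A7, the set $W$ is the whole active set and $\nabla^2L_W$ is nonsingular at that point. Taylor's theorem then gives A7′ with $\theta=\frac12$.

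In the other cases we apply the Łojasiewicz inequality ([Loj63]; [BDL07, Theorem 3.1]) to $L_W$. It states that if $f$ is real analytic, or $C^1$ and semialgebraic, and $\nabla f(z^*)=0$, then $|f(z)-f(z^*)|^\theta\le C\|\nabla f(z)\|$ near $z^*$ for some $\theta<1$. We may increase $\theta$ so that $\theta\ge\frac12$. ∎

From here on, A1, A2′, A3, A4′, A5, A6′, MC1 and HC are in force. Assumption A7′ is first used in Lemma 3.8.

### Existence of the iterates

**Lemma 3.2.** *The inner iteration is finite, and the following hold with constants independent of $k$.*

*(a) If $p'$ and $p$ are inner iterates and $p'$ is the earlier, then $\|p-p'\|^2\le C(\psi(p')-\psi(p))$.*

*(b) There are $\beta_1,\beta_2>0$ such that every inner iterate, including $\tilde p_k$ and $p_k$, satisfies*

$$\psi_k(p)\le-\beta_1\|p\|^2+\beta_2v_k.\tag{3.1}$$

*(c) The index deleted at the first stationary point is not in the working set at the second. The second stationary point is reached after at most $\min(m,n)+3$ linear systems.*

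**Proof.** No step passes the minimizer of $\psi$ along its direction. Hence a step $\delta$ reduces $\psi$ by at least $\frac12\delta^TH\delta$.

For finiteness we use Bland's argument [Bla77]. Suppose a working set occurs at two stationary points, neither of them the first. A stationary point is determined by its working set, so $p$ does not move in between. Let $\ell$ be the largest index deleted in between. Then $\ell$ is also added in between, and larger indices do not change status.

When $\ell$ is deleted, we have $g+Hp=A^T\pi$ with $\pi_\ell<0$ and $\pi_j\ge0$ for $j<\ell$. When $\ell$ is added, the direction $d$ has $(g+Hp)^Td<0$ and $a_\ell^Td<0$. It also has $a_j^Td\ge0$ for all active $j<\ell$, and $a_j^Td=0$ for all $j>\ell$ with $\pi_j\ne0$. Therefore $(g+Hp)^Td=\pi^TAd>0$, a contradiction.

So there are at most $2^m+1$ stationary points, and the number of steps is bounded in terms of $m$. Summing the reductions and applying the Cauchy–Schwarz inequality gives (a).

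By (2.2), $v\le\sqrt m\,\beta_c$, so (2.5) gives $\psi(p^0)\le Cv$ and $\|p^0\|^2\le Cv$. Now (b) follows from (a) and $\|p-p^0\|^2\ge\frac12\|p\|^2-\|p^0\|^2$. It is essentially Lemma 3.3 of [MP93].

For (c), let $p'$, $\pi'$, $W'$ belong to the first stationary point, and let $j$ be deleted there. Until the second stationary point, every working set contains $W'\setminus\{j\}$. Suppose $j$ is added at a point $p$. Then all of $W'$ is active at $p$ and $\psi(p)\le\psi(p')$, so $p=p'$ by strict convexity. The current direction $d$ is thus a descent direction at $p'$, and

$$0>(g+Hp')^Td=\pi_j'\,a_j^Td.$$

Hence $a_j^Td>0$, and $j$ cannot be added.

Finally, $|W|\le\min(m,n)$ and there is one deletion. So at most $\min(m,n)+1$ systems end in an addition, and two end at a stationary point. ∎

Define

$$\Phi_k=L_A(x_k,\lambda_k,s_k,\rho_{k-1}),\qquad J_k=\tfrac12(\rho_k-\rho_{k-1})\|r_k\|^2,$$

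so that $\phi_k(0)=\Phi_k+J_k$.

**Lemma 3.3.** *Algorithm ETSQP is well defined. There is a constant $\beta_3$ such that, whenever $\rho_k>\rho_{k-1}$,*

$$\rho_k\|r_k\|\le\beta_3,\qquad\rho_k\|p_k\|^2\le C.\tag{3.2}$$

*Moreover,*

$$\Phi_{k+1}\le\Phi_k+J_k-\sigma\alpha_kD_k,\qquad\sum_{k:\,\rho_k>R}J_k\le\beta_3^2/R\quad\text{for all }R>0.\tag{3.3}$$

*The sequences $\Phi_k$ and $F_k$ are bounded, and $\sum_k\alpha_kD_k<\infty$.*

**Proof.** Let $\beta_3=2(\beta_2+\beta_v+3\beta_\mu)$. By (3.1) and $v\le\|r\|$,

$$N_k\le\tfrac12\beta_3\|r_k\|-\beta_1\|p_k\|^2.$$

An increase of $\rho$ requires $N_k>0$, so $r_k\ne0$, and it gives $\rho_k\le2N_k/\|r_k\|^2$. This proves (3.2).

If (2.1) fails at $\alpha=1$, then $\phi(\alpha)+\sigma\alpha D$ has an interior minimizer on $[0,1]$, which is an admissible $\hat\alpha$. Also,

$$c(x+\alpha p)\ge(1-\alpha)c-O(\alpha^2)e\ge(-\beta_c+\alpha\beta_c-O(\alpha^2))e.\tag{3.4}$$

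So (2.1) and (2.2) both hold for small $\alpha$, and the halving ends.

The vector $s_k+\alpha_kq_k=(1-\alpha_k)s_k+\alpha_k(A_kp_k+c_k)$ is nonnegative, and $s_{k+1}$ minimizes $L_A(x_{k+1},\lambda_{k+1},\cdot,\rho_k)$ over $s\ge0$. Hence $\Phi_{k+1}\le\phi_k(\alpha_k)$, and (2.1) gives the first part of (3.3). The second part follows because $J_k\le\beta_3^2/(2\rho_k)$ and each increase at least doubles $\rho$.

Finally,

$$\Phi_k\ge F_k-\beta_\mu^2/(2\rho_{-1}),\qquad F_k\ge\beta_F.$$

Summing (3.3) gives the remaining claims. ∎

### Boundedness of the iterates

By (2.4), $\|p_k\|^2\le CD_k$. Hence, for every $\delta>0$,

$$\sum_{k:\,D_k\ge\delta}\alpha_k\|p_k\|\le\frac C{\sqrt\delta}\sum_k\alpha_kD_k<\infty.\tag{3.5}$$

**Lemma 3.4.** *The sequences $\{x_k\}$ and $\{p_k\}$ are bounded.*

**Proof.** Since $F_k$ is bounded, A2′ gives $R$ and $\epsilon>0$ such that $v_k>\epsilon$ whenever $\|x_k\|>R$. At these iterations $D_k$ is bounded away from zero. This follows from (2.4) if $\beta_v>0$, and from (2.4) and A5 if $\beta_v=0$.

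By (3.5), the steps that start outside the ball of radius $R$ have finite total length. Every step has length at most $C\sqrt{\alpha_kD_k}$, which is bounded. So $\{x_k\}$ is bounded. Then (3.1) gives $\beta_1\|p_k\|^2\le\beta_2v_k+\|g_k\|\|p_k\|$, and $\{p_k\}$ is bounded. ∎

All trial points thus lie in a compact set. Uniformly in $k$ and $\alpha\in[0,1]$,

$$\begin{aligned}F(x_k+\alpha p_k)&=F_k+\alpha g_k^Tp_k+O(\alpha^2\|p_k\|^2),\\ c(x_k+\alpha p_k)&=c_k+\alpha A_kp_k+O(\alpha^2\|p_k\|^2).\end{aligned}\tag{3.6}$$

### The sequence of search directions

The next lemma is the only place where the three rules are treated differently.

**Lemma 3.5.** *Suppose $x_k\to\bar x$ and $p_k\to0$ along a subsequence. Along it, $\pi_k^-\to0$, the $\pi_k$ are bounded, and $W_k$ eventually consists of constraints active at $\bar x$. Hence $\bar x$ is a KKT point, and every limit of the $\pi_k$ is a nonnegative multiplier for it.*

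**Proof.** All limits are taken along the subsequence. Since $v_k\le\|A_kp_k\|\to0$, the point $\bar x$ is feasible and $p^0\to0$.

Every stationary point $p$ visited by the inner iteration satisfies

$$\psi_k(p_k)\le\psi_k(p)\le-\beta_1\|p\|^2+\beta_2v_k.$$

So these points tend to zero uniformly. By (2.8), their working sets eventually contain only constraints active at $\bar x$. Their multipliers, paired with $x_k$, then form stationary sequences at $\bar x$.

Suppose that $\|\pi_k^-\|_\infty\ge\epsilon>0$ along a further subsequence.

*Rule T2.* The right-hand side of (2.6) tends to zero, a contradiction.

*Rule T1.* A deletion was made at each of these iterations. Let $\pi_k'$ and $\pi_k''$ be the multipliers at the first and second stationary points. We may assume that the first deleted index $j$ is always the same. It is active at $\bar x$, and $(\pi_k'')_j=0$ by Lemma 3.2(c). So strict complementarity fails at $\bar x$, and by A6′ the active gradients there are independent. By (2.8), the differences among $\pi_k$, $\pi_k'$ and $\pi_k''$ therefore tend to zero. In particular,

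$$\|(\pi_k')^-\|_\infty=|(\pi_k')_j-(\pi_k'')_j|\to0.$$

Hence $\pi_k^-\to0$, a contradiction.

*Rule T0.* This case follows [MP93]. We have $\gamma\le2\|p_k\|\to0$, while the step to the minimizer along $d$ is at least $\beta_b\epsilon/\beta_{lvH}$. So $\gamma$ is eventually the step to a constraint $j\notin W_k$, which we may take to be fixed. Then $(\pi_k)_j=0$ and $c_j(\bar x)=0$, contrary to A6′.

Thus $\pi_k^-\to0$. By A4′ the $\pi_k$ are bounded, and we may pass to the limit in (2.8). ∎

The same proof, applied to a constant sequence, shows that $x_k$ is a KKT point if $p_k=0$. From now on we assume that $p_k\ne0$ for all $k$.

**Lemma 3.6.** *Every limit point $\bar x$ of $\{x_k\}$ is the limit of a subsequence along which $p_k\to0$. Hence it is a KKT point.*

**Proof.** Otherwise there is a $\delta>0$ such that $\|p_k\|\ge\delta$ for all large $k$ with $\|x_k-\bar x\|\le\delta$. By (3.5), the steps taken at these iterations have finite total length. Choose $k$ so large that their remaining length is less than $\delta/2$, and such that $\|x_k-\bar x\|<\delta/2$. The iterates then never leave the ball of radius $\delta$ about $\bar x$.

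So $\|p_k\|\ge\delta$ for all large $k$. It follows that $D_k$ is bounded away from zero, and that $\alpha_k\to0$. By (3.2), $\rho$ is increased only finitely often. Hence $|\phi_k''|\le C$ on $[0,1]$.

The linesearch then gives $\hat\alpha\ge\min(1,(1-\eta)D_k/C)$. Condition (2.1) holds for all $\alpha\le\min(1,2(1-\sigma)D_k/C)$. By (3.4) and (3.6), condition (2.2) holds for all $\alpha\le\min(1,\beta_c/C)$. So $\alpha_k$ is bounded away from zero, a contradiction. ∎

### Short and long steps

Define

$$E_k=\|p_k\|^2+|g_k^Tp_k|+v_k>0,\qquad P_k=F_k+(\beta_2+1)v_k.$$

Thus $P_k$ is the value of an exact penalty function, used only in the analysis.

**Lemma 3.7.** *There are constants $\beta_4,\bar\alpha>0$ with the following properties. Call step $k$ short if $\alpha_k\le\bar\alpha$, and long otherwise.*

*(a) Every step satisfies $\beta_4\alpha_kE_k\le P_k-P_{k+1}+C\alpha_kD_k$. A short step satisfies $\beta_4\alpha_kE_k\le P_k-P_{k+1}$.*

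*(b) Every step satisfies $\Phi_k\le F_k+D_k+CE_k$.*

*(c) A long step satisfies $P_{k+1}\le\Phi_k+J_k+C(E_k+D_k)$.*

*In particular, $\sum_k\alpha_kE_k<\infty$, and $F_k$ converges to a limit $F^*$.*

**Proof.** (a) Let $u=\beta_2v-g^Tp$. By (3.1), $u\ge\beta_1\|p\|^2$, and so $|g^Tp|\le u+\beta_2v$. Hence $u+v\ge2\beta_4E$ for some $\beta_4>0$.

From (3.6) and $Ap\ge-c$ we have $v_{k+1}\le(1-\alpha)v+C\alpha^2\|p\|^2$. Therefore, for a constant $C_0$,

$$P_{k+1}\le P_k-\alpha(u+v)+C_0\alpha^2\|p\|^2\le P_k-2\beta_4\alpha E+C_0\alpha^2\|p\|^2.$$

Both claims follow, with $\bar\alpha=\beta_4/C_0$. Summing gives $\sum\alpha_kE_k<\infty$. Since $|F_{k+1}-F_k|\le C\alpha_kE_k$, the sequence $F_k$ converges.

(b) Comparing $s_k$ with the slack vector $\max(0,c_k)$ gives

$$\Phi_k\le F_k+\beta_\mu v_k+\tfrac12\rho_kv_k^2.$$

If $\rho_k\|r_k\|\le6\beta_\mu$, the last term is at most $3\beta_\mu v_k$. Otherwise (2.3) gives $D_k\ge-g_k^Tp_k+\frac12\rho_k\|r_k\|^2$, and the last term is at most $D_k+|g_k^Tp_k|$.

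(c) By (3.6), $P_{k+1}\le F_k+CE_k$. So it suffices to bound

$$w\equiv F_k-\phi_k(0)=\lambda^Tr-\tfrac12\rho\|r\|^2$$

by $C(E+D)$. We may assume $w>0$, which forces $\rho\|r\|<2\beta_\mu$.

Along the search,

$$c(x+\alpha p)-s-\alpha q=(1-\alpha)r+\delta,\qquad\|\delta\|\le C\alpha^2\|p\|^2.$$

Substitute this in $\phi$, discard the term $\frac12\rho\|\delta\|^2\ge0$, and use the bounds on $\rho\|r\|$ and $\|\lambda+\alpha\xi\|$. This gives $\phi(\alpha)\ge Q(\alpha)-C\alpha^2\|p\|^2$, with $C$ independent of $\rho$, where

$$Q(\alpha)=F+\alpha g^Tp-(1-\alpha)(\lambda+\alpha\xi)^Tr+\tfrac12\rho(1-\alpha)^2\|r\|^2.$$

This quadratic has $Q(0)=\phi(0)$, $Q'(0)=-D$ and $Q(1)=F+g^Tp$. Hence

$$Q(\alpha)=\phi(0)-\alpha D+\alpha^2(w+g^Tp+D).$$

Since $\phi(\alpha_k)\le\phi(0)$, we obtain

$$w+g^Tp+D-C\|p\|^2\le D/\alpha_k\le D/\bar\alpha,$$

which is the required bound. ∎

### Finite length of the iterates

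**Lemma 3.8.** *Under A7′ there is a $\kappa\in(\frac12,1]$ such that $|P_k-F^*|\le CE_k^\kappa$ for all $k$.*

**Proof.** Otherwise there are indices $k_i$, $i\ge2$, with

$$|P_{k_i}-F^*|>i\,E_{k_i}^{1/2+1/i}.\tag{3.7}$$

Since $P_k$ is bounded, $E_{k_i}\to0$, and so $k_i\to\infty$. By Lemma 3.5 we may pass to a subsequence along which $x_k\to x^*$, $\pi_k\to\lambda^*$ and $W_k=W$, where $x^*$, $\lambda^*$ and $W$ are as in A7′. Note that $F(x^*)=F^*$.

By (2.7) and (2.8),

$$\|\nabla L_W(x_k,\pi_k)\|\le C\|\tilde p_k\|\le C\sqrt{E_k}.$$

By (2.7) and (3.1), $-E_k\le\psi_k(\tilde p_k)\le\beta_2E_k$. Together with (2.8), this gives $|\pi_k^Tc_k|\le CE_k$. Now A7′ yields, far enough along the subsequence,

$$|P_k-F^*|\le|L_W(x_k,\pi_k)-F^*|+CE_k\le CE_k^{1/(2\theta)}.$$

Since $1/(2\theta)>\frac12$ and $E_k\to0$, this contradicts (3.7). ∎

The following estimate replaces the usual telescoping argument. Its two logarithmic factors come from the increases of the penalty parameter and from the possible discrepancy between $\Phi_k$ and $P_k$.

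**Lemma 3.9.** *Under A7′ there is a constant $C$ such that, for all $t\in(0,\frac12]$,*

$$\sum_{k:\,E_k\le t}\alpha_kE_k\le C\,t^\kappa\log^2(1/t).$$

**Proof.** Fix $t$. Let $\tau=t^\kappa\ge t$ and $K=\{k:E_k\le t\}$. All constants below are independent of $t$.

*A monotone quantity.* Call $k$ *exceptional* if $\rho_{k-1}<\rho_k\le1/t$. There are $O(\log(1/t))$ exceptional indices, and each contributes at most $t$ to the sum. Define

$$h_k=\Phi_k-F^*+\sum_{l\ge k,\ \rho_l>1/t}J_l.$$

By Lemma 3.3, $h_k$ is bounded uniformly in $k$ and $t$, and $h_k\le\Phi_k-F^*+\beta_3^2t$. If $k$ is not exceptional, then either $J_k=0$ or $\rho_k>1/t$, so

$$\Phi_k+J_k-F^*\le h_k,\qquad h_{k+1}\le h_k-\sigma\alpha_kD_k.\tag{3.8}$$

Lemmas 3.7 and 3.8 now give a constant $C_1$ such that

$$|P_k-F^*|\le C_1\tau\quad\text{and}\quad h_k\le D_k+C_1\tau\qquad\text{for }k\in K,\tag{3.9}$$

$$P_{k+1}-F^*\le h_k+C_1(E_k+D_k)\qquad\text{for long, nonexceptional }k.\tag{3.10}$$

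*Division into blocks.* Let $G_0=2C_1\tau$. The range of $h$ is covered by $O(\log(1/t))$ *bands*. These are $[-G_0,G_0]$, for which we put $G=G_0$, and the intervals $(G,2G]$ and $[-2G,-G)$ with $G=2^lG_0$, $l\ge0$.

By (3.8), $h_k$ decreases between exceptional indices. So the nonexceptional indices split into $O(\log^2(1/t))$ blocks of consecutive integers, on each of which $h_k$ stays in one band.

It suffices to show that each block contributes at most $C\tau$. For this it is enough to consider a finite interval $I=[i,j]$ within a block, with $i,j\in K$, and to prove

$$\sum_{k\in K\cap I}\alpha_kE_k\le C\tau.\tag{3.11}$$

The term $k=j$ is at most $t$. By (3.8), $\sum_{k=i}^{j-1}\alpha_kD_k\le2G/\sigma$. By (3.9), $P_i-P_j\le G_0\le G$. Lemma 3.7(a) therefore gives a constant $C_2$ with

$$\sum_{k=i}^{j-1}\alpha_k(E_k+D_k)\le C_2G.\tag{3.12}$$

*The band $[-G_0,G_0]$.* Here $G=2C_1\tau$, and (3.11) follows from (3.12).

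*A band $(G,2G]$.* For $k\in K\cap I$, (3.9) gives $D_k\ge G-C_1\tau\ge G/2$. By (3.12), the steplengths with $k\in K$ and $i\le k<j$ sum to at most $2C_2$. The left-hand side of (3.11) is thus at most $(2C_2+1)t$.

*A band $[-2G,-G)$.* Let $k'<k''$ be successive members of $K\cap I$, and suppose that some step with index in $[k',k'')$ is long. Let $b$ be the last such index. Short steps do not increase $P$, so (3.9) and (3.10) give

$$-G/2\le P_{k''}-F^*\le P_{b+1}-F^*\le-G+C_1(E_b+D_b).$$

Hence $\alpha_b(E_b+D_b)\ge\bar\alpha G/(2C_1)$. By (3.12), there are at most $2C_1C_2/\bar\alpha$ such pairs $(k',k'')$.

Cutting at these pairs divides $K\cap I$ into a bounded number of groups. In a group with first member $i'$ and last member $j'$, every step with index in $[i',j')$ is short. By Lemma 3.7(a) and (3.9), the group contributes at most

$$(P_{i'}-P_{j'})/\beta_4+t\le2C_1\tau/\beta_4+t.$$

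This proves (3.11) in the last case. ∎

We can now state the main result.

**Theorem 3.1.** *Let the search directions be computed by rule T0, T1 or T2. Assume A1, A2′, A3, A4′, A5, the part of A6′ that belongs to the rule used, MC1 and HC. Then Algorithm ETSQP either stops at a KKT point or generates a bounded sequence whose limit points are all KKT points.*

*If A7′ also holds, in particular if $F$ and $c$ are real analytic or semialgebraic, then*

$$\sum_k\|x_{k+1}-x_k\|<\infty,$$

*and $\{x_k\}$ converges to a KKT point.*

**Proof.** The first statement follows from Lemmas 3.4–3.6.

For the second, note that $\|x_{k+1}-x_k\|\le\alpha_k\sqrt{E_k}$. The indices with $E_k>\frac12$ contribute at most $\sqrt2\sum\alpha_kE_k<\infty$. For $l\ge1$, Lemma 3.9 gives

$$\sum_{k:\,2^{-l-1}<E_k\le2^{-l}}\alpha_k\sqrt{E_k}\le2^{(l+1)/2}\sum_{k:\,E_k\le2^{-l}}\alpha_kE_k\le C\,l^2\,2^{-l(\kappa-1/2)}.$$

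Since $\kappa>\frac12$, these bounds are summable in $l$. So $\{x_k\}$ converges, and its limit is a KKT point by Lemma 3.6. ∎

By Lemma 3.1, the case T0 contains Theorem 3.1 of [MP93], subject to the two provisos on $\rho_{-1}$ and $\beta_v$. It also shows that, for their own search direction, analyticity can replace A7.

To guarantee a feasible subproblem, Murray and Prieto suggest adding an elastic variable. Up to scaling, their modified problem is

$$\underset{x,y}{\text{minimize}}\quad F(x)+\nu y\qquad\text{s.t.}\quad c(x)+ye\ge0,\quad y\ge0,\tag{3.13}$$

with $\nu>0$. Their theorem still requires A4, A6 and A7 for this problem. Ours requires no regularity assumption on it.

**Corollary 3.1.** *Let $F$ and $c$ be real analytic, and suppose $F(x)+\nu\|c^-(x)\|_\infty\to\infty$ as $\|x\|\to\infty$. Apply ETSQP to (3.13) with rule T2 and $\beta_v>0$, under MC1 and HC. Start each inner iteration from the step that increases $y$ by the largest constraint violation. Then the iterates have finite length and converge to a KKT point $(x^*,y^*)$ of (3.13). If $y^*=0$, then $x^*$ is a KKT point of NP.*

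**Proof.** If no constraint of (3.13) is violated by more than $\epsilon$, then $y\ge\|c^-(x)\|_\infty-\epsilon$. This gives A1 and A2′. Increasing $y$ increases every constraint, so the Mangasarian–Fromovitz condition holds everywhere. The stated $p^0$ satisfies (2.5) with $\beta_p=\max(1,\nu)$. Now apply Lemma 3.1 and Theorem 3.1. When $y^*=0$, the KKT conditions of (3.13) include those of NP. ∎

## 4. The cost of the search direction

If T1 is applied at the second stationary point, it needs at most $\min(m,n)+3$ linear systems at every iteration. The corresponding bound for T0 is $\min(m,n)+2$, counting the computation of $d$. As in [MP93], these counts exclude the work of finding $p^0$.

Rule T2 has no such bound in general. At a feasible point where all constraints are active, any nonzero $p_k$ solves $Ap\ge0$, $g^Tp<0$, which is a general linear feasibility problem. Near a limit with independent active gradients, however, T2 need cost no more than T1.

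**Theorem 4.1.** *Under the assumptions of Theorem 3.1, including A7′, let rule T1 or T2 generate an infinite sequence. Suppose the active gradients are independent at its limit $x^*$, and let $\lambda^*$ be the multiplier. Then:*

*(a) $p_k\to0$ and $\pi_k\to\lambda^*$.*

*(b) If $\omega(t)/\sqrt t\to\infty$ as $t\downarrow0$, then for all large $k$ the test (2.6) is satisfied at the first or second stationary point.*

*(c) If $\lambda_j^*>0$ for all active $j$, then for all large $k$ the first stationary point is the minimizer of QP.*

**Proof.** Any point $p$ feasible for QP satisfies

$$g_k^Tp\ge-\|g_k-A_k^T\lambda^*\|\,\|p\|-\lambda^{*T}c_k.$$

With (3.1), this shows that all inner iterates tend to zero uniformly. So all working sets eventually consist of constraints active at $x^*$. By (2.8) and independence, the multipliers at all stationary points tend to $\lambda^*$. This proves (a) and (c).

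For (b), the test holds at the first stationary point if that point is optimal. Otherwise let $(p',\pi')$ and $(p,\pi)$ belong to the first and second stationary points, and put $\Delta=\psi(p^0)-\psi(p)$. Then $\Delta\to0$. From $A^T(\pi-\pi')=H(p-p')$, independence and Lemma 3.2(a), we get $\|\pi-\pi'\|\le C\sqrt\Delta$. By Lemma 3.2(c), $\|(\pi')^-\|_\infty\le\|\pi-\pi'\|$. Hence $\|\pi^-\|_\infty\le2C\sqrt\Delta\le\omega(\Delta)$ for large $k$. ∎

By part (c), the new rules and the original one eventually give the same direction at a nondegenerate limit.

## 5. Failure of the first stationary point

We show that strict complementarity cannot be dropped for rule T0. The mechanism is jamming, as in Wolfe's example for feasible-direction methods [Wol72]. Write $x=(u,y,w,z,t)$ and consider

$$\begin{aligned}\text{minimize}\quad&-u+2y+\tfrac12(u^2+y^2+w^2)+\tfrac34z^2+\tfrac74t^2\\ \text{s.t.}\quad&c_1=u+y\ge0,\qquad c_2=y\ge0,\qquad c_3=w-z-u\ge0.\end{aligned}\tag{5.1}$$

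The objective is strictly convex and the three constraint gradients are independent. The only KKT point is the minimizer $(\frac58,0,\frac38,-\frac14,0)$, whose multipliers $(0,2,\frac38)$ are strictly complementary.

Assumptions A1, A3, A4, A5 and A7 hold. So does A2. Indeed, $x^T(\nabla F-\nabla c^T\zeta)\ge\|x\|^2-\sqrt5\|x\|-\zeta^Tc$ bounds $x$ along any sequence as in A2, and independence then bounds $\zeta$. Assumption A6 fails at the origin, where the multipliers are $(-1,3,0)$.

**Theorem 5.1.** *Apply ETSQP with rule T0 to (5.1). Take $H_k=I$, $\lambda_0=\mu_k=0$, $\sigma<\frac18$, $\eta>\frac34$ and $\beta_b\le1$, and compute $d$ by the least-length procedure of [MP93]. There is a nonempty open set of starting points from which $\alpha_k=\frac12$ is an admissible steplength at every iteration. With this choice the iterates converge to the origin, which is not a KKT point.*

**Proof.** For small $\delta\in(0,\min(1,\gamma_M))$, let $U$ be the nonempty open set defined by

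$$c_1>0,\qquad2(c_1+z)<y,\qquad0<z<w,\qquad y+w<\delta t^2,\qquad|t|<1.$$

Let $x\in U$. Then $-y<u<0$ and $x$ is strictly feasible. So $p^0=0$ and the initial working set is empty.

We follow the point $x+p$. Up to a constant, $\psi$ is half its squared distance from

$$b=x-g=(1,-2,0,-z/2,-5t/2).$$

The first inner step moves toward $b$. It meets $c_1=0$ before $c_2=0$, because $2c_1<y$ implies $c_1/(c_1+1)<y/(y+2)$. The second step moves toward $(\frac32,-\frac32,0,-z/2,-5t/2)$, and meets $c_2=0$ where the first two coordinates vanish. The third step reaches

$$x+\tilde p=(0,0,0,-z/2,-5t/2),\qquad\pi=(-1,3,0).$$

Throughout these steps the first coordinate is nonpositive. The third and fourth coordinates stay on the segment from $(w,z)$ to $(0,-z/2)$, on which their difference is positive. So $c_3$ remains positive and never interferes.

The procedure of [MP93] takes the least-length solution of $a_1^Td=1$, $a_2^Td=0$, namely $d=(1,0,0,0,0)$. The minimizer along $d$ is at distance $1$, but $c_3$ blocks the step at $\gamma=z/2$. The first component of $\tilde p$ is $-u>0$, so $\tilde p+\gamma d$ is longer than $\tilde p$. Therefore

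$$x+p=(z/2,0,0,-z/2,-5t/2).$$

Since $\lambda=\mu=0$ and $x$ is feasible, we have $r=0$, and $\rho$ is not changed. The constraints are linear, so

$$\phi(\alpha)=F(x+\alpha p)=\tfrac74t^2(1-\tfrac72\alpha)^2+R(\alpha),$$

where $R$ collects the terms in the first four variables. On $[0,1]$ we have $|R'|\le C\delta t^2$, with an absolute constant $C$. Hence, uniformly on $U$ as $\delta\to0$,

$$\frac{\phi(1)-\phi(0)}{t^2}\to\frac{147}{16},\qquad\frac{\phi(\frac12)-\phi(0)}{\frac12\phi'(0)}\to\frac18,\qquad\frac{|\phi'(\frac12)|}{|\phi'(0)|}\to\frac34.$$

For small $\delta$, the unit step is thus rejected and $\alpha=\frac12$ is admissible. The next iterate is

$$(u/2+z/4,\ y/2,\ w/2,\ z/4,\ -3t/4).$$

This map keeps $c_1$ and $z$ positive. It halves $c_1+z$, $y$ and $w$, divides $z$ by four, and multiplies $(y+w)/t^2$ by $\frac89$. So it maps $U$ into itself, and its iterates tend to zero. The unique multiplier vector at the origin has a negative component. ∎

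By Theorem 3.1, rules T1 and T2 converge to the minimizer of (5.1) from every starting point, for every admissible choice of steplengths.
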